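# WHICH BUDGETS LET A ZERO BE DELETED? A STATE DICHOTOMY FOR NORM-CONSTRAINED LOW-RANK TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A low-rank slot whose gate is zero still occupies part of a shared drift budget. When that budget is a Euclidean ball, one scalar is known to replace any number of such slots exactly. We determine which other budgets allow a bounded replacement. Let the budget be any real-analytic norm that ignores the order and signs of the $r$ removed slots. Either it depends on them only through their second-moment matrix, which is then an exact state, or every continuous exact state has at least $r-q/2-2$ coordinates. Here $q$ is the first Taylor degree at which the norm departs from second moments. As slots are added, the state therefore stays bounded or has size at least $r-O(1)$. No separability is assumed. If the norm sees each slot only through its length, the minimum is exactly $1$ or exactly $r$. The main tool is an observability theorem: generically and locally, the retained iterates determine the whole spectrum of the projection's Jacobian in the removed directions.

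## 1 INTRODUCTION

The cost of deleting an inactive parameter depends on the constraint it shares. Anonymous (2027) study gated low-rank adapters (Hu et al., 2022) whose factors stay in one Euclidean ball around an anchor. While a set of gates remains zero, their factors can be replaced by one squared distance, without changing any retained update or line-search decision.

The ball is a modelling choice. One could instead bound an $\ell_a$ norm of the slot drifts, of their entries, or of their singular values. We ask *for which shared budgets the exact state stays bounded, however many slots are removed*. Symmetry gives a sufficient condition: if the budget is unchanged by mixing the removed slots orthogonally, their second moments suffice. We prove that this condition is also necessary among analytic budgets that treat slots alike.

**The difficulty and the route.** Projection onto a general norm ball has no formula. A summary may be any continuous function, and need not come from a symmetry. We therefore identify quantities that every exact summary must encode, namely the curvatures of the distance to the ball. We then count how many curvatures move independently when a cluster of equal slots is pulled apart.

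**Contributions.** We prove a dichotomy between second-moment state and linear state, with the optimal coefficient of $r$. We obtain exact state dimensions for analytic norms of slot lengths and for several standard budgets. The curvature theorem behind the dichotomy holds for every analytic norm, with no symmetry assumption. All results concern real arithmetic.

## 2 THE DELETION PROBLEM

**Slots and trials.** Measure all factors from their anchors. Let $u\in\mathbb R^m$, $m\ge1$, be the retained factors. The removed slots are the columns of $V=(v_1,\dots,v_r)\in\mathbb R^{d\times r}$, each stacking the two factors of a rank-one term. Their gates are assumed to remain zero. The feasible set is the unit ball $K$ of a norm $N(u,V)$. We write $\Pi$ for Euclidean projection onto $K$, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

Removed slots receive only the gradient $\mu V$ of the anchor penalty. A trial with retained gradient $g_u$ and inverse step $M$ is therefore

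$$(u^+,V^+)=\Pi(p,cV),\qquad p=u-g_u/M,\quad c=1-\mu/M. \tag{1}$$

Let $\mathcal U$ and $\mathcal V$ be the images of $K$ in the $u$-space and the $V$-space.

**Assumption 1 (Budget class).** *The norm $N$ is real-analytic away from the origin. It is unchanged by permuting the columns of $V$ or negating any one of them.*

**Exact state.** Inputs $(p_t,c_t)$, $t=1,\dots,l$, generate iterates $(u_t,V_t)$ from $V_0=V$ through Eq. (1). Their *transcript* consists of $\|V_0\|^2$ and the triples

$$u_t,\qquad \|V_t\|^2,\qquad \langle V_{t-1},V_t\rangle .$$

These give the objective and acceptance test of Anonymous (2027). A rejected trial is the last entry of an input sequence.

An *exact summary* is a continuous map $\sigma:\mathcal V\to\mathbb R^k$ whose value determines the transcript of every finite input sequence. The decoder is unrestricted. The *state dimension* $\kappa$ is the least possible $k$. Our lower bounds for analytic budgets need only one fixed $c\in(0,1)$. Appendix B realizes their inputs by accepted steps on a fixed loss.

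**Where one scalar fails.** Take $|u|+|v_1|+|v_2|\le1$, $p=1$ and $c=3/4$. The points $cV=(1/2,0)$ and $cV=(3/10,2/5)$ have equal length. They give $u^+=3/4$ and $u^+=23/30$, respectively.

**Two uses of symmetry.** The projection commutes with every orthogonal map preserving $K$. If such a map acts on $V$ alone, it preserves transcripts. If a group of such maps acts separately on $u$ and $V$, then $\Pi$ preserves its fixed subspace. Restricting $N$ to that subspace cannot increase $\kappa$.

## 3 SECOND MOMENTS OR ONE NUMBER PER SLOT

A function of $V$ depends only on $VV^\top$ exactly when it is invariant under $V\mapsto Vg$ for all $g\in O(r)$. Let $q$ be the least degree at which, for some $u\ne0$, the Taylor term of $V\mapsto N(u,V)$ at $V=0$ lacks this invariance. Put $q=\infty$ if there is no such degree. Under Assumption 1, a finite $q$ is even and at least $4$.

**Theorem 2 (State dichotomy).** *Under Assumption 1:*

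1. *If $q=\infty$, then $N$ depends on $V$ only through $VV^\top$. This matrix is an exact summary, so $\kappa\le d(d+1)/2$.*
2. *If $q<\infty$, then*

$$\kappa\ \ge\ r-q/2-2. \tag{2}$$

*Proof of part 1.* For $u\neq 0$, the analytic functions $N(u,V)$ and $N(u,Vg)$ have the same Taylor series, so they agree everywhere. Continuity covers $u=0$. Hence $V$ and $Vg$ have the same transcripts. □

Sections 4 and 5 prove part 2. The bound does not depend on $d$ or $m$. If $K=\{P\le1\}$ for a homogeneous polynomial $P$, a finite $q$ is at most $\deg P$.

**Corollary 3 (No intermediate growth).** *Fix $d$ and $m$. Let norms $N_r$, $r\ge1$, satisfy Assumption 1 and $N_{r+1}(u,V,0)=N_r(u,V)$. Their state dimensions are bounded if and only if every $N_r$ depends on $V$ only through $VV^\top$. Otherwise $\kappa_r\ge r-O(1)$.*

A non-invariant Taylor term remains non-invariant when columns are added. Thus $q$ is nonincreasing in $r$, and Theorem 2 applies.

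For budgets on slot lengths, the additive loss disappears.

**Theorem 4 (One or all).** *Under Assumption 1, suppose $N$ depends on $V$ only through $\|v_1\|,\dots,\|v_r\|$. Then $\kappa=1$ if it depends on $V$ only through $\|V\|$, and $\kappa=r$ otherwise. In the second case, $r$ numbers are needed even to reproduce the first retained update.*

The coefficient of $r$ in Eq. (2) is therefore optimal. Theorem 4 also applies with each entry regarded as a slot. An analytic norm invariant under signed permutations of all removed entries either allows the Euclidean scalar or needs all $dr$ numbers.

The bound $d(d+1)/2$ is of little use when $r\ll d$. For budgets with no preferred basis, the second-moment case is then expensive too.

**Corollary 5 (Basis-free budgets).** *Let $u$ consist of $m_0\ge1$ slots. In addition to Assumption 1, let $N$ be invariant under signed permutations of all $m_0+r$ columns and under left multiplication by $O(d)$. If $q=\infty$, then either $N$ is a multiple of the Frobenius norm or $\kappa\ge\min\{r,d-m_0\}$.*

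Appendix A proves Theorem 4 and Corollary 5.

| Norm on all slots $X=(x_j)$ | Exact summary | $\kappa$ |
|---|---|---|
| Frobenius (Anonymous, 2027) | $\Vert V\Vert^2$ | $1$ |
| Schatten-4, with $r\ge d$ | $VV^\top$ | $d(d+1)/2$ |
| $(\sum_j\Vert x_j\Vert^a)^{1/a}$ | slot lengths | $r$ |
| Entrywise $\ell_a$ | $V$ | $dr$ |

Table 1: Exact state dimensions, proved in Appendix B. The last two rows hold for all $1\le a<\infty$ with $a\ne2$, including the non-analytic cases.

## 4 WHAT THE RETAINED ITERATES REVEAL

**Distances.** Fix $c\in(0,1)$ and put $D_p(W)=D(p,W)=\frac12\operatorname{dist}((p,W),K)^2$. This function is $C^1$. If $(u^+,V^+)=\Pi(p,W)$, its gradient is $(p-u^+,W-V^+)$. In the variable $W=cV$, one step is

$$G_p(W)=c\,(W-\nabla D_p(W)).$$

Consider the functions

$$D_p\circ G_{p_l}\circ\cdots\circ G_{p_1},\qquad l\ge0. \tag{3}$$

**Lemma 6 (Rank bound).** *For any norm, if $k$ of the functions (3) are $C^1$ with independent gradients near an interior point of $c\mathcal V$, then $\kappa\ge k$.*

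*Proof.* Let $\sigma$ be exact and $\sigma(V)=\sigma(V')$. Let $W,W'$ be the images of $cV,cV'$ after the inputs $p_1,\dots,p_l$. They give the same $u^+$ for every next input $p$. Hence $D(\cdot,W)$ and $D(\cdot,W')$ have equal gradients. Both have minimum zero, since $W,W'\in\mathcal V$, so they are equal.

Thus $\sigma(W/c)$ determines every function (3). The $k$ given functions are jointly injective on some $k$-dimensional disc, so $\sigma(\cdot/c)$ is injective there. Invariance of domain gives the bound. □

**Curvatures.** Let $A$ be an analytic family of symmetric matrices, parametrized by a vector space. Its *spectral rank* $\operatorname{sr}(A)$ is the maximal Jacobian rank of the coefficients of its characteristic polynomial. The Jacobian $\partial V^+/\partial W$ equals $I-\nabla^2D_p$.

**Theorem 7 (Curvatures are observable).** *For every norm analytic away from the origin and every $p\notin\mathcal U$,*

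$$\kappa\ge\operatorname{sr}(\nabla^2D_p).$$

*Proof.* Let $n$ be the outer unit normal of $\partial K$. The map $(x,t)\mapsto x+tn(x)$ is an analytic diffeomorphism from $\partial K\times(0,\infty)$ onto the complement of $K$. On that complement, $\Pi$ and $D$ are analytic, and $d\Pi$ is positive semidefinite with kernel the normal line.

For $p\notin\mathcal U$, the normal has nonzero first component $p-u^+$. The $W$-block of $d\Pi$ is then positive definite. So $G_p$ is an analytic local diffeomorphism on all of $\mathbb R^{d\times r}$.

Let $\mathcal F$ consist of the functions (3) with all inputs outside $\mathcal U$. Let $k$ be the largest dimension spanned by their gradients at one point, and let $\Omega=(\Omega_1,\dots,\Omega_k)$ list members attaining it. By analyticity, $\Omega$ has rank $k$ off a closed null set. Lemma 6 gives $\kappa\ge k$. Maximality of $k$ gives the following property.

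(∗) Wherever $k$ members of $\mathcal F$ have independent gradients, these span the gradients of all members.

Call an analytic function $H$ *basic* if $dH\wedge d\Omega_1\wedge\dots\wedge d\Omega_k\equiv0$. Fix $p\notin\mathcal U$ and put

$$E=\nabla^2D_p,\qquad \Lambda_t(W)=W+t\nabla D_p(W).$$

It suffices to show that the coefficients of the characteristic polynomial of $E$ are basic.

*Step 1: two identities along normal lines.* We claim that, for every real $t$:

- (i) $\nabla D_p(W)$ lies in the row space of $d\Omega$ at $\Lambda_tW$, whenever $\Omega$ has rank $k$ there;
- (ii) the components of $\Omega\circ\Lambda_t$ are basic.

Let $u^+$ be the retained part of $\Pi(p,W)$, and put $p_t=p+t(p-u^+)$. For small $|t|$, we have $p_t\notin\mathcal U$, and $(p_t,\Lambda_tW)$ lies on the same normal ray as $(p,W)$. Hence

$$\nabla D_{p_t}(\Lambda_tW)=(1+t)\nabla D_p(W),\qquad G_{p_t}(\Lambda_tW)=G_p(W). \tag{4}$$

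By the first identity and maximality of $k$, the wedge of $\nabla D_p(W)$ with the $k$ gradients of $\Omega$ at $\Lambda_tW$ vanishes for small $t$. It is analytic in $t$, which proves (i).

For (ii), work in the dense open set where $\Omega$ has rank $k$ at both $W$ and $G_p(W)$. Let $W(\tau)$ be a curve in this set on which $\Omega$ is constant. By (∗), every $D_{p'}$ with $p'$ near $p$ is constant on the curve. So $u^+=p-\nabla_pD$ and $p_t$ do not depend on $\tau$.

By (∗) and Eq. (4), $\Omega\circ G_{p_t}$ is constant along $\Lambda_tW(\tau)$ for small $t$. It has rank $k$ there, and its components belong to $\mathcal F$. Applying (∗) again shows that $\Omega(\Lambda_tW(\tau))$ is constant in $\tau$. The wedge identity in (ii) thus holds at each point of our set for small $t$. Analyticity extends it to all $t$, and density to all $W$.

*Step 2: regular times.* For all but finitely many $t$, the matrix $I+tE(0)$ is invertible. For these $t$, the map $\Omega\circ\Lambda_t$ has rank $k$ somewhere, hence off a null set. By Sard's theorem, the preimage of its critical values is then null.

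The set of pairs $(W,t)$ for which $\Omega(\Lambda_tW)$ is a critical value of $\Omega\circ\Lambda_t$ is $\sigma$-compact, so Fubini's theorem applies. For almost every $W$, the map $\Omega$ has rank $k$ at $W$, and $\Omega(\Lambda_tW)$ is a regular value of $\Omega\circ\Lambda_t$ for almost every $t$. Fix such a $W$ and call these times *regular*.

Let $S$ be a small connected neighbourhood of $W$ in its fibre of $\Omega$. By (ii), each $\Omega\circ\Lambda_t$ is constant on $S$. At a regular time it therefore has rank $k$ at every point of $S$.

*Step 3: at a regular time $t$, the matrix $I+tE$ is invertible throughout $S$.* Suppose $(I+tE(W'))\xi=0$ with $W'\in S$. Then $d(\Omega\circ\Lambda_t)\xi=0$. By (ii) and equality of ranks, $d(\Omega\circ\Lambda_t)$ and $d\Omega$ have the same kernel at $W'$. So $\xi$ is the initial velocity of a curve $W(\tau)$ in $S$.

Consider the lines $\gamma_\tau(t')=\Lambda_{t'}W(\tau)$. By (ii), they share one image $\beta(t')=\Omega(\gamma_\tau(t'))$. By the chain rule, $\Omega$ has rank $k$ near $\gamma_0(t)$. For $(\tau,t')$ near $(0,t)$, (i) shows that all these lines solve the same equation

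$$\dot\gamma=d\Omega^\top\,(d\Omega\,d\Omega^\top)^{-1}\dot\beta(t'),$$

with $d\Omega$ evaluated at $\gamma$. Differentiating in $\tau$ shows that $J(t')=(I+t'E(W'))\xi$ solves a homogeneous linear first-order equation near $t$. Since $J(t)=0$, we get $\dot J(t)=E(W')\xi=0$. Hence $\xi=0$.

Finally, suppose an ordered eigenvalue $\lambda$ of $E$ were nonconstant on $S$. The values $-1/\lambda$ would cover an interval, and so include a regular time. This contradicts Step 3. The characteristic polynomial is therefore constant on $S$. Since this holds for almost every $W$, its coefficients are basic. □

## 5 COUNTING CURVATURES AT A CLUSTER

**Passing to first order.** Two operations simplify a matrix family without increasing its spectral rank.

**Lemma 8 (Compression).** *(a) Let $Q$ be the orthogonal projection onto an eigenspace of $A(x_0)$. The linear family $\delta\mapsto Q\,dA(x_0)[\delta]\,Q$, restricted to any subspace of directions, has spectral rank at most $\operatorname{sr}(A)$. (b) A direct summand of a linear family has spectral rank at most that of the family.*

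*Proof.* (a) Let $\lambda_0$ be the eigenvalue. Put $h_l(x)=\sum(\lambda-\lambda_0)^l$, summed over the eigenvalues of $A(x)$ near $\lambda_0$. A contour integral expresses $h_l$ as an analytic function of the characteristic polynomial near $x_0$. So the $h_l$ have Jacobian rank at most $\operatorname{sr}(A)$. First-order perturbation theory (Kato, 1966) gives

$$h_l(x_0+\delta)=\operatorname{tr}\,(Q\,dA(x_0)[\delta]\,Q)^l+O(\|\delta\|^{l+1}).$$

A nonzero Jacobian minor of these leading terms is the leading term of the corresponding minor of the $h_l$. These traces generate the characteristic coefficients, which proves (a).

(b) The coefficients of a monic factor are algebraic over those of the product. For real polynomials, Jacobian rank equals transcendence degree. □

**Clusters.** In the next two lemmas, $D$ is any analytic function on $\mathbb R^{d\times r}$ invariant under signed column permutations. Let $W_0$ have $s\ge4$ equal columns, and let $Z_s\subset\mathbb R^s$ be the sum-zero subspace.

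There is no nonzero permutation-invariant linear form on $Z_s$. The invariant bilinear and trilinear forms are the multiples of $\sum a_ib_i$ and $\sum a_ib_ic_i$. On the cluster directions $\mathbb R^d\otimes Z_s$, we therefore have

$$\nabla^2D(W_0)=B\otimes I,\qquad \nabla^3D(W_0)[e\otimes\delta,\,y\otimes a,\,y'\otimes b]=\langle y,T[e]y'\rangle\sum_i\delta_ia_ib_i, \tag{5}$$

for symmetric $d\times d$ matrices $B$ and $T[e]$.

**Lemma 9 (Splitting a cluster).** *If $\operatorname{tr}T[e]\ne0$ or $\operatorname{tr}(BT[e])\ne0$ for some $e$, then $\operatorname{sr}(\nabla^2D)\ge s-3$.*

*Proof.* The hypothesis implies that $T[e]$ has a nonzero compression $T_Y$ to some eigenspace $Y$ of $B$. The corresponding eigenspace of $\nabla^2D(W_0)$ is $(Y\otimes Z_s)\oplus Y_0$, where cluster permutations fix $Y_0$ pointwise.

Apply Lemma 8(a) in the directions $e\otimes\delta$, $\delta\in Z_s$. By the description of invariant forms, the resulting family is

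$$H(\delta)=\begin{pmatrix}T_Y\otimes C(\delta)&L\otimes\delta\\ (L\otimes\delta)^\top&0\end{pmatrix}. \tag{6}$$

Here $C(\delta)$ is the compression of $\operatorname{Diag}(\delta)$ to $Z_s$, and $L:Y_0\to Y$ is linear.

We compress once more to make $T_Y$ scalar. Put $h=s-1$ and $\delta_0=(1,\dots,1,-h)$. The matrix $H(\delta_0)$ commutes with permutations of the first $h$ indices and acts as $T_Y\otimes I$ on $Y\otimes Z_h$. Choose an eigenvalue $\theta\ne0$ of $T_Y$. Apply Lemma 8(a) at $\delta_0$, with this eigenvalue and directions $\eta\in Z_h$. The new family has the form (6), with $s$, $T_Y$, $L$ replaced by $h$, $\theta I$ and some $L'$.

A pair of singular vectors of $L'$ splits off $\theta$ times the summand

$$H_\ell(\eta)=\begin{pmatrix}C(\eta)&\ell\eta\\ \ell\eta^\top&0\end{pmatrix},\qquad \ell\in\mathbb R.$$

If $L'=0$, use the summand $C(\eta)$, which has the same spectral rank as $H_0$.

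Let $P(x)=\prod_i(x-\eta_i)=\sum_j(-1)^je_j(\eta)x^{h-j}$. The characteristic polynomial of $H_\ell$ is affine in $\ell^2$. At $\ell=0$ it is $xP'(x)/h$, by Cramer's rule. At $\ell^2=1/h$ it is $P(x)$, since $H_\ell$ then represents $\operatorname{Diag}(\eta)$. Hence

$$\det(x-H_\ell(\eta))=\sum_{j=0}^h(-1)^j\Big(1-\frac jh+j\ell^2\Big)e_j(\eta)\,x^{h-j}.$$

The multipliers are positive for $j<h$. The polynomials $e_2,\dots,e_{h-1}$ are algebraically independent on $Z_h$. So the spectral rank is at least $h-2=s-3$. □

**Finding a cluster that splits.** A function whose Hessian has constant eigenvalues is quadratic, by the flat case of Bochner's identity (Bochner, 1946). We apply that identity to the response of $D$ to a single slot.

**Lemma 10 (A higher moment forces splitting).** *Suppose the degree-$q'$ Taylor term of $D$ at zero is not $O(r)$-invariant, and $s=r-q'/2+1\ge4$. Then the hypothesis of Lemma 9 holds at some point with $s$ equal columns.*

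*Proof.* Use the moments $\pi_\alpha(W)=\sum_jw_j^\alpha$, with $|\alpha|$ even and positive. The polynomials invariant under signed column permutations are spanned by the sums of $w_{j_1}^{\alpha_1}\cdots w_{j_l}^{\alpha_l}$ over distinct indices. The product $\pi_{\alpha_1}\cdots\pi_{\alpha_l}$ equals this sum plus sums involving fewer indices. Two classical facts follow (Weyl, 1939). The moments generate all invariants, and distinct products of at most $b$ moments are linearly independent on $b$ columns.

Write the Taylor series of $D$ as $F(\pi(W))$. Here $F=\sum_lF_l$ is a formal series, and $F_l$ has degree $l$ when $\pi_\alpha$ is given degree $|\alpha|$. By hypothesis, $F_{q'}$ involves some $\pi_\alpha$ with $|\alpha|\ge4$. Treating $z\in\mathbb R^d$ and $\pi$ as independent variables, define

$$\psi(z;\pi)=\sum_\alpha\frac{\partial F}{\partial\pi_\alpha}(\pi)\,z^\alpha,\qquad a=\nabla\Delta\psi,\qquad g=\tfrac12\nabla\|\nabla^2\psi\|^2 .$$

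The operators $\nabla$, $\Delta$ and $\operatorname{div}$ act on $z$ only. The product rule gives

$$\|\nabla^3\psi\|^2=\operatorname{div}g-\langle\nabla^2\psi,\nabla a\rangle. \tag{7}$$

Put $b=q'/2-2$. Consider $W_0=(y_1,\dots,y_b,z',z,\dots,z)$, with $s$ copies of $z$. Its moments are

$$\pi=\pi(y)+\pi(z')+s\,\pi(z). \tag{8}$$

A sum-zero perturbation of the cluster changes each moment only at second order. Through third order, it therefore involves only first derivatives of $F$. Thus the Taylor series of $B$ and $T$ in $(y,z',z)$ are $\nabla^2\psi$ and $\nabla^3\psi$, evaluated at (8).

Suppose the hypothesis of Lemma 9 fails at every such $W_0$. Then $a$ and $g$ vanish after the substitution (8). Apply $\partial_{z_i}-s\,\partial_{z'_i}$ to these identities and set $z'=z$. The derivatives through $\pi$ cancel. Hence $\nabla a$ and $\operatorname{div}g$ vanish after the substitution

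$$\pi=\pi(y)+(s+1)\pi(z). \tag{9}$$

A sum of squares of real formal series is zero only if each series is zero. By Eq. (7), $\nabla^3\psi$ vanishes after (9).

However, its component of total degree $q'-3$ is

$$\sum_{|\alpha|\ge4}\frac{\partial F_{q'}}{\partial\pi_\alpha}\,\nabla^3z^\alpha\ \ne\ 0.$$

Each monomial here has at most $(q'-4)/2=b$ moment factors. The shift $\pi\mapsto\pi+(s+1)\pi(z)$ is invertible and preserves this bound. The further substitution $\pi=\pi(y)$ is injective on such polynomials, by the independence noted above. So this component survives (9), a contradiction. □

*Proof of Theorem 2, part 2.* We may assume $r\ge q/2+3$. We first show that some $D_p$ with $p\notin\mathcal U$ has a non-invariant Taylor term of degree at most $q$.

By the definition of $q$, there are $u$, $V$ and $g\in O(r)$ with $N(u,0)=1$ and

$$N(u,\varepsilon V)-N(u,\varepsilon Vg)=\alpha\varepsilon^q+O(\varepsilon^{q+1}),\qquad\alpha\ne0.$$

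Exchanging $V$ and $Vg$ if necessary, take $\alpha>0$. Put

$$x_\varepsilon=\frac{(u,\varepsilon V)}{N(u,\varepsilon V)},\qquad (p_\varepsilon,W_\varepsilon)=x_\varepsilon+n(x_\varepsilon).$$

The second point has distance $1$ from $K$. Since $N$ is even in $V$, we have $W_\varepsilon=O(\varepsilon)$. Evenness and convexity also give $\mathcal U=\{p:(p,0)\in K\}$, so $p_0\notin\mathcal U$.

Multiplying the removed block of $x_\varepsilon$ by $g$ gives a point of norm $1-\alpha\varepsilon^q+O(\varepsilon^{q+1})$. Around this point, $K$ contains a Euclidean ball of radius $\alpha'\varepsilon^q$, for some fixed $\alpha'>0$. For small $\varepsilon$, it follows that

$$D(p_\varepsilon,W_\varepsilon)-D(p_\varepsilon,W_\varepsilon g)\ge\tfrac12\alpha'\varepsilon^q .$$

If every $D_p$ were invariant through degree $q$, analyticity near $(p_0,0)$ would make the left side $O(\varepsilon^{q+1})$. So some $D_p$ has a non-invariant term of degree $q'\le q$.

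This $D_p$ inherits invariance under signed column permutations. Lemmas 10 and 9 give $\operatorname{sr}(\nabla^2D_p)\ge r-q'/2-2$. Theorem 7 then gives Eq. (2). □

## 6 WHAT THE DICHOTOMY COVERS

**Regularity and remaining gaps.** Analyticity cannot be replaced by smoothness. Appendix B gives a $C^\infty$ budget that is not a function of second moments and has $\kappa\le2$ for every $r$. We do not know whether the loss $q/2+2$ is needed, and Eq. (2) says nothing when $q\ge2r-4$. The lower bounds concern exact continuous summaries and do not exclude small approximate ones. We also do not extend the certificates that keep gates at zero to other budgets.

**Related results and conclusion.** The closest work is Anonymous (2027), which proves that one scalar is necessary and sufficient for the Euclidean ball. Vu (2018) derives sufficient reductions of convex estimators from group invariance. Lower bounds for continuous encoders go back at least to DeVore et al. (1989), and Hu et al. (2026) apply them to the state of adaptive optimizers. Corollary 3 resembles the Pitman–Koopman–Darmois theorem (Koopman, 1936), which relies on a product structure that a general norm lacks.

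Lemma 6 is the familiar rank argument of sufficiency, observability and lumping (Barankin & Katz, 1959; Hermann & Krener, 1977; Horstmeyer & Atay, 2016). Step 3 of Theorem 7 uses uniqueness of horizontal lifts for an Ehresmann connection. Its conclusion parallels equifocality of singular Riemannian foliations (Alexandrino & Töben, 2008), although our fibres are not assumed equidistant. To our knowledge, Theorems 2, 4 and 7 are new. They show that, among analytic budgets treating slots alike, bounded exact state requires invariance under orthogonal mixing of the removed slots.

## A SLOT LENGTHS AND BASIS-FREE BUDGETS

**A gradient lemma.** *Let $P$ be a nonconstant real polynomial invariant under signed permutations of its variables. Then the image of $\nabla P$ has nonempty interior.*

Suppose not, so that $\nabla^2P$ is everywhere singular. By symmetry, no $\partial_iP$ vanishes identically. Choose $z$ where the Hessian has maximal rank and every $\partial_iP(z)\ne0$.

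Near $z$, the image of $\nabla P$ is a manifold whose normal space is $\ker\nabla^2P$. This kernel is therefore constant along each fibre of $\nabla P$, and it is also the fibre's tangent space. The fibres are thus pieces of affine subspaces, as in Hartman & Nirenberg (1959).

So $\nabla P$ is constant on a segment $z+th$ with $h\ne0$, and hence on the whole line. Choose $i$ with $h_i\ne0$. The line meets $\{z_i=0\}$, where $\partial_iP=0$ by evenness. This contradicts $\partial_iP(z)\ne0$. □

**Proof of Theorem 4.** The upper bounds follow from symmetry, and $\kappa\ge1$ because transcripts contain $\|V\|^2$. Suppose $N$ is not a function of $(u,\|V\|)$. Restrict every removed slot to one axis of $\mathbb R^d$. This is a fixed subspace, so we may take $d=1$, with $r\ge2$. By Lemma 6, it suffices to show that the functions $D_p$, $p\notin\mathcal U$, have generic rank $r$.

Suppose their maximal rank is $k<r$. Choose a nonzero $k\times k$ Jacobian minor, add a column, and take cofactors. This gives an analytic vector field $\xi\not\equiv0$ on $\mathbb R^r$ orthogonal to all their gradients.

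The function $\langle\xi(w),\nabla_wD(p,w)\rangle$ is analytic on the connected complement of $K$. It vanishes for $p\notin\mathcal U$, so it vanishes throughout that complement. For $(u,v)\in\partial K$ with normal $(n_u,n_v)$, we obtain

$$\langle\xi(v+tn_v),n_v\rangle=0$$

for $t>0$, and hence for all real $t$.

Some section $\{v:N(u,v)\le1\}$ with $N(u,0)<1$ is not a ball, since otherwise $K$ would be rotation invariant in $v$. By convexity, the radial derivative of $N(u,\cdot)$ is positive on the boundary of this section. Its radial function $\rho$ is therefore analytic on the unit sphere. It is nonconstant and invariant under signed permutations.

Write $\nabla\rho$ for the spherical gradient. The normal at $\rho(\theta)\theta$ has direction $\nu=\theta-\nabla\rho/\rho$. The normal line contains $\rho\theta-\rho\nu=\nabla\rho$. Hence

$$\langle\xi(\nabla\rho(\theta)+t\nu(\theta)),\nu(\theta)\rangle=0\qquad\text{for all }\theta,t. \tag{10}$$

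Near $e_1$, write $\theta=(\sqrt{1-\|z\|^2},z)$. Let $P(z)$ be the lowest nonconstant Taylor term of $\rho$, of degree $l\ge2$. It is invariant under signed permutations of $z$.

In Eq. (10), replace $z$ by $\varepsilon z$ and $t$ by $\varepsilon^{l-1}t$. Then $\nu\to e_1$, and the argument of $\xi$ is $\varepsilon^{l-1}[(t,\nabla P(z))+o(1)]$. If $\xi^0$ is the lowest nonzero homogeneous Taylor term of $\xi$ at zero, we get

$$\xi^0_1(t,\nabla P(z))=0\qquad\text{for all }t,z.$$

The gradient lemma gives $\xi_1^0\equiv0$. The same argument at each $e_i$ gives $\xi^0\equiv0$, a contradiction. □

**Proof of Corollary 5.** Put $r'=\min\{r,d-m_0\}$. The claim is trivial unless $r'\ge2$. Rotations in one coordinate plane, together with signed permutations, generate the full orthogonal group. Hence $N$ is invariant under $O(m_0+r)$ on the right, and depends only on singular values.

The diagonal matrices form the fixed subspace of matching row and column sign changes. On this subspace, $N$ is a symmetric analytic norm of $m_0$ retained and $r'$ removed scalars. By Theorem 4, either $\kappa\ge r'$ or this norm is rotation invariant in the removed scalars. In the second case, the same generation fact makes it Euclidean. Then $N$ is a multiple of the Frobenius norm. □

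## B EXAMPLES AND REALIZATION

**Schatten-4.** Here $K=\{\operatorname{tr}(XX^\top)^2\le1\}$, and Theorem 2 gives the upper bound. Let $p$ have one nonzero column, equal to $2e$ for a unit vector $e$. The projection of $Y=(p,W)$ solves $X+\tau XX^\top X=Y$, with $\tau=1$ at $W=0$. Thus

$$\nabla D_p(\varepsilon W)/\varepsilon\to\tfrac12ee^\top W .$$

For $W$ of rank $d$, these limits span a space of dimension $d(d+1)/2$ as $e$ varies. Lemma 6 gives the lower bound.

**The $\ell_a$ budgets.** The upper bounds follow from symmetry. For the lower bounds it suffices to treat scalar slots, either by restricting to an axis or by regarding each entry as a slot.

Take small, distinct $w_j>0$. For $\tau\ge0$, let $v_j(\tau)$ minimize $\frac12(v-w_j)^2+\tau|v|^a$. Use one retained coordinate $u=(1-\sum_jv_j^a)^{1/a}$ and put $p=u+\tau au^{a-1}$. The optimality conditions give $\Pi(p,w)=(u,v)$, so $\nabla D_p(w)=w-v(\tau)$. By Lemma 6, it suffices that the functions $w_j-v_j(\tau)$ be linearly independent.

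For $a=1$, they are $\min\{\tau,w_j\}$, which have distinct corners. For $a>1$, they are $w_j\vartheta(\tau w_j^{a-2})$, where $\vartheta(x)\in[0,1)$ solves $\vartheta=ax(1-\vartheta)^{a-1}$. This function is analytic, bounded and nonconstant on $[0,\infty)$. It therefore has infinitely many nonzero Taylor coefficients at zero.

A linear relation would give $\sum_j\gamma_j(w_j^{a-2})^l=0$ for infinitely many $l$. For $a\ne2$, the bases are distinct and positive. The largest base with $\gamma_j\neq0$ would dominate, so $\gamma=0$.

**A smooth exception.** Let $\phi$ be smooth and convex on $[0,\infty)$, equal to $t^2$ for $t\le3/4$ and larger than $t^2$ afterwards. Take

$$K=\Big\{\|u\|^2+\sum_j\phi(\|v_j\|)\le1\Big\}.$$

For a unit vector $e$, the pairs $(e,0)$ and $(e,e)/\sqrt2$ have equal second moments. At $u=0$, only the second is feasible.

Since $2(3/4)^2>1$, only the longest projected slot can exceed length $3/4$. All other slots are multiplied by one factor $c/(1+2\tau)$, where $\tau$ is the Lagrange multiplier. The optimality conditions therefore involve only $\|V\|^2$ and $\max_j\|v_j\|$. These two numbers determine the next transcript entry and their own updates. Hence $\kappa\le2$.

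**Inputs from a fixed loss.** Let $N$ be analytic and $m\ge2$, as holds whenever a full slot is retained. Suppose $V$ and $V'$ give different retained iterates for some input sequence at a constant $M>\mu$. The difference persists under small changes of the inputs.

Off $\partial K$, the kernel of $d\Pi$ has dimension at most one, so $u^+$ is nowhere locally constant in $p$. We may therefore arrange that the iterates $u_0=0,u_1,\dots,u_l$ from $V$ are distinct.

Using disjoint bump functions, choose a smooth nonnegative loss of $u$ alone with the required gradients at these points. Choose its values there to fall fast enough that every trial passes the acceptance test. This loss exerts no force on the removed gates. If the run from $V'$ had the same retained iterates and decisions, it would receive the same inputs, contradicting their choice. The two training runs therefore differ.
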